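# List-Decodable Distributed Clustering with a Byzantine Majority and No Trusted Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed $k$-medians and $k$-means clustering when most of the $m$ machines may be Byzantine and the fusion center has no trusted information about the $n$ data points. Each point is assigned at random to about $r=\Omega(\log n)$ machines, and we assume that a constant fraction $\alpha$ of the holders of every point is honest. We give a one-round algorithm, using shared randomness and short messages, that returns $\lfloor1/\alpha\rfloor k+O(m/r)$ centers whose cost is at most $1+\varepsilon$ times the optimal cost with $k$ centers. Its running time is exponential. If the assignment is independent of the data, a second algorithm achieves a constant factor in polynomial time with $O(k+(m/r)\log m)$ centers. With random Byzantines, the coefficient of $k$ in the first bound is optimal. With adversarially placed Byzantines and $\alpha<1/2$, every balanced assignment of this redundancy needs $\Omega(m/r)$ centers, already for $k=2$.**

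## I. Introduction

In distributed clustering, a dataset is spread over $m$ machines. Each machine sends a summary to a fusion center (FC), which selects the cluster centers. When all machines are reliable, $(1+\varepsilon)$-approximations are possible with nearly optimal communication [4]. Redundant data assignment extends distributed clustering to machines that fail to respond [2].

Bulusu et al. [1] (see also [3]) considered Byzantine machines, whose messages are arbitrary. They obtained approximation factors close to 3 for $k$-medians and close to 10 for $k$-means. With logarithmic redundancy, their scheme tolerates any constant rate of random Byzantines, even 99%. However, their FC stores the entire dataset and uses it to evaluate every message. They raise the possibility of removing this requirement.

If most holders of each point are honest, the requirement can be removed by giving identical data to groups of machines and voting, as in [5]. Voting fails against a Byzantine majority. Coded computing schemes for that regime let the FC recompute some results itself [6], [7], or use such computations to prune a list [8]. List-decodable learning [9] can do without trusted data, but it assumes that the good data are well concentrated. Fault-tolerant coresets [10] protect a correctly built summary against later corruption.

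In this work, we ask what is possible for worst-case data when the Byzantines are a majority and the FC can verify nothing. Extra centers are then unavoidable, because the Byzantines can act as if they held another dataset. The direct solution is to keep every sufficiently popular answer from each of $m/r$ groups of $r$ machines. This uses on the order of $k\cdot m/r$ centers. We show that overlapping assignments reduce this product to the sum $k+m/r$. We are not aware of an earlier multiplicative guarantee in this setting that improves on the direct solution.

### A. Our Results

Suppose that an $\alpha$ fraction of the holders of each point is honest, for a constant $\alpha>0$. Let the assignment be a Bernoulli matrix with $r\ge c_\alpha\log n$ expected copies per point.

- **Near-optimal cost (Theorem III.4).** With one round and shared randomness, the FC finds at most $\lfloor1/\alpha\rfloor$ sets of $k$ centers and $O(m/r)$ further points. One of these sets, together with the further points, has cost at most $(1+\varepsilon)\mathrm{OPT}$. The number of points in a message is polynomial in $k$, the dimension, $1/\varepsilon$, $m/r$ and $\log n$. The running time is exponential.
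- **Polynomial time (Theorem III.6).** If the matrix is independent of the data, then $O(k+\log m)$ weighted points per machine suffice to find $O(k+(m/r)\log m)$ centers of cost $O(\mathrm{OPT})$ in polynomial time. No point identifiers or shared randomness are used.
- **Lower bounds (Theorem V.1).** If each machine is Byzantine independently with constant probability $p_t$, the optimal coefficient of $k$ is exactly $\lfloor1/(1-p_t)\rfloor$. If the adversary places the Byzantines, $\alpha<1/2$ and $k\ge2$, then balanced assignments need $\Omega(m/r)$ centers.
- **The assignment matters (Theorem V.2).** For $p_t\ge1/2$, the fixed fractional repetition assignment used in [1] needs $\Omega(km/r)$ centers on worst-case data. A fixed assignment of small load needs redundancy $\Omega(\log(n/k))$ to keep the coefficient of $k$ bounded.

The first algorithm views the assignment as a graph-based repetition code [11]. Such codes are known to admit short lists of *approximate* decodings [12], [13], and our first step is an argument of that kind. This alone does not suffice, since one missed point can dominate the clustering cost. The new step shows that a single small set contains the errors of all plausible decodings, and that this set can be found from short summaries. The summaries use priority sampling [14], coordinated over all objectives as in [15], and sensitivity bounds [16].

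The second algorithm uses Moulin's cost-sharing mechanism [18] as a Byzantine filter. Its shares follow the cross-monotone facility location shares of Pál and Tardos [19]. Its radii and greedy selection follow Mettu and Plaxton [20].

### B. Outline and Notation

Section II gives the model and Section III the algorithms. Section IV constructs the assignment, Section V gives the lower bounds, and Section VI concludes. Proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(v)_+=\max\{v,0\}$, and we set $0/0=0$. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ may depend on $\alpha$.

## II. System Model

The dataset consists of points $x_1,\dots,x_n\in\mathbb R^d$. We identify it with the set of *true pairs* $P=\{(a,x_a):a\in[n]\}$. Let $z=1$ for $k$-medians and $z=2$ for $k$-means. Define
$$f(x,C)=\min_{c\in C}\|x-c\|^z,\qquad \mathrm{cost}(P,C)=\sum_a f(x_a,C).$$
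Let $C^*$ be an optimal set of $k$ centers and OPT its cost. For a set $Y$ with weights $g$, we write $\mathrm{cost}(Y,g,C)=\sum_y g(y)f(y,C)$.

There are $m\le n$ machines. An assignment matrix $A\in\{0,1\}^{m\times n}$ gives machine $i$ the points with indices in $S_i=\{a:A_{i,a}=1\}$. The *holders* of index $a$ are $N(a)=\{i:A_{i,a}=1\}$. The load is $\ell=\max_i|S_i|$.

The FC knows $A$. It has no data points, hashes or signatures. Let $\mathcal R$ be the unknown set of honest machines. The other machines may collude, and they know the data, the matrix and all random choices.

**Definition II.1.** A set $R\subseteq[m]$ is *$\alpha$-covering* if $|N(a)\cap R|\ge\alpha|N(a)|$ for every $a\in[n]$.

In the *covering model*, the adversary chooses $\mathcal R$ subject only to its being $\alpha$-covering. In the *random model* of [1], each machine is Byzantine independently with probability $p_t$. Section IV shows that our guarantees for the first model imply guarantees for the second.

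**Problem Statement:** Each machine sends one message to the FC. The FC must return as few centers as possible, with cost on all of $P$ within a small factor of OPT.

## III. Clustering with a Byzantine Majority

### A. Data Assignment

Fix $\alpha\in(0,1]$ and a redundancy parameter $r\le m$. Set
$$p=\frac rm,\qquad L=\lfloor1/\alpha\rfloor,\qquad \gamma=\alpha-\frac1{L+1},\qquad \beta=\frac\gamma L,$$
$$s_0=\Big\lceil\frac4{\beta p}\Big\rceil,\qquad s_1=\Big\lceil\frac\alpha{16p}\Big\rceil,\qquad b=\frac{640}{\alpha^2\beta p}.$$
Note that $0<\gamma\le1/(L+1)$ and $b=O(m/r)$.

**Property III.1** ($(\alpha,r)$-expansion)**.**

1. Every column has weight between $(1-\gamma/4)r$ and $(1+\gamma/4)r$. Every row has weight at most $(1+\gamma/4)pn$.
2. For every set $U$ of at least $\beta m$ machines, at most $s_0$ indices have no holder in $U$.
3. Every set $I$ of at most $s_1$ indices satisfies
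$$\Big|\bigcup_{a\in I}N(a)\Big|\ge\sum_{a\in I}|N(a)|-\frac{\alpha r|I|}4.$$

### B. A $(1+\varepsilon)$-Approximation by List Decoding

Given $\varepsilon,\delta\in(0,1)$, let
$$\eta=\frac\varepsilon{20},\qquad D=k(d+3)\ln(n^2+1),\qquad K=\Big\lceil\frac{12(D+\ln(8/\delta))}{\eta^2}+\frac b\eta\Big\rceil.$$
The machines and the FC share independent uniform numbers $u_1,\dots,u_n\in(0,1)$. In this subsection, $C$ ranges over sets of $k$ centers.

The *$C$-score* of a pair $(a,x)\in[n]\times\mathbb R^d$ is $f(x,C)/u_a$. Pairs of positive score are ranked by score, with ties broken by a fixed total order. For a finite set $M$ of pairs, $\mathrm{top}_C(M)$ consists of its $K$ highest pairs of positive score, or all such pairs if there are fewer.

For $a\in S_i$ and $\tau>0$, define
$$w_i(a)=\inf_{C:\,f(x_a,C)>0}\ \sum_{a'\in S_i}\min\Big\{1,\frac{f(x_{a'},C)}{f(x_a,C)}\Big\},\qquad W_C(\tau)=\sum_{a'\in[n]}\min\Big\{1,\frac{f(x_{a'},C)}\tau\Big\}.$$
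An honest machine $i$ sends
$$M_i=\{(a,x_a):a\in S_i,\ u_aw_i(a)\le2K\}.\tag{1}$$

**Lemma III.2.** *With probability at least $1-\delta$, the following hold.*

1. *Every set (1) has $O(kK\log n)$ pairs.*
2. *For all $C$ and $\tau>0$, the number of true pairs with $C$-score at least $\tau$ is within $\eta\max\{W_C(\tau),K\}$ of $W_C(\tau)$. So is the number with score greater than $\tau$.*
3. *For all $C$, each pair of $\mathrm{top}_C(P)$ is sent by all of its honest holders.*

The FC replaces a message by the empty set unless it consists of pairs with distinct indices in $S_i$. Write $M_R=\bigcup_{i\in R}M_i$. Call $R$ *plausible* if it is $\alpha$-covering and, for every $C$, each pair of $\mathrm{top}_C(M_R)$ is sent by all of its holders in $R$. Call two plausible sets *close* if they share at least $\beta m$ machines.

Each plausible set $Q$ defines a *decoding* as follows.

Put $K'=K-s_0-1$. If $M_Q$ has at least $K'$ pairs of positive $C$-score, let $\tau_C$ be the score of the $K'$-th highest. Let $V_C$ be the set of all possible pairs ranked at least as high as that pair. Otherwise, let $\tau_C=0$ and let $V_C$ contain all pairs of positive $C$-score. Put $V=\bigcup_CV_C$.

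For each plausible $R$ close to $Q$, define a word $y^R$. Set $y^R(a)=x$ if $(a,x)\in M_R\cap V$, and $y^R(a)=\bot$ if there is no such pair. We show in the Appendix that this is well defined. Collect all deviations from $y^Q$ in
$$\Delta=\{(a,y^R(a)):R\text{ is plausible and close to }Q,\ y^R(a)\ne y^Q(a)\}.$$
Let $X$ consist of the pairs of $M_Q\cap V$ whose index does not occur in $\Delta$. Let $F$ consist of the other pairs of $M_Q\cap V$, together with the entries of $\Delta$ whose value is not $\bot$.

There may be exponentially many plausible sets. The next lemma shows that a few decodings, each with a small set $F$ of doubtful pairs, account for the true data.

**Lemma III.3.** *Suppose that $A$ has Property III.1, that $\mathcal R$ is $\alpha$-covering, and that part 3 of Lemma III.2 holds. Then every maximal family of plausible sets, no two of them close, has at most $L$ members. Each of their decodings has $|F|\le b$. For at least one of them,*
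$$X\subseteq P\cap V\subseteq X\cup F,\tag{2}$$
*and $K-b\le|P\cap V_C|\le K$ whenever $\tau_C>0$.*

**Algorithm 1** List-decodable $k$-medians and $k$-means

1. Assign $P$ according to a matrix with Property III.1.
2. Each honest machine sends the set (1).
3. The FC picks a maximal family $Q_1,Q_2,\dots$ of plausible sets, no two of them close.
4. For each $Q_j$, it computes the decoding, with sets $X_j$ and $F_j$, and defines
$$\mathrm{est}_j(C)=\sum_{(a,x)\in X_j\cap V_C}\max\{f(x,C),\tau_C\}.$$
5. It picks $k$ centers $C_j$ with $\mathrm{est}_j(C_j)\le(1+\eta)\inf_C\mathrm{est}_j(C)$. If none exist, $C_j$ is arbitrary.
6. **Return** the sets $C_j$ and the points occurring in the sets $F_j$.

**Theorem III.4.** *Let $A$ have Property III.1 and let $P$ be any dataset. With probability at least $1-\delta$ over the shared randomness, the following hold for every $\alpha$-covering honest set and every behavior of the Byzantines.*

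1. *Each honest machine sends*
$$O\Big(k\log n\Big(\frac{kd\log n+\log(1/\delta)}{\varepsilon^2}+\frac m{\varepsilon r}\Big)\Big)$$
*data points with their indices.*
2. *Algorithm 1 returns at most $\lfloor1/\alpha\rfloor k+O(m/r)$ centers.*
3. *For some $j$, the centers $C_j$ and the points of $F_j$ together have cost at most $(1+\varepsilon)\mathrm{OPT}$ on $P$.*

If $\alpha>1/2$, any two covering sets share a holder of every index. Then $\Delta$ is empty and only $k$ centers are returned.

The FC in Algorithm 1 searches over sets of machines, and both the FC and the machines optimize over sets of centers. The next algorithm avoids these searches.

### C. A Polynomial-Time Algorithm by Cost Sharing

Each machine now sends a set $Y_i$ of local centers with positive integer weights $g_i$. Other messages are treated as empty. For $U\subseteq[m]$ and $\lambda>0$, let $\rho_{U,\lambda}(y)$ be the least $\rho$ such that
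$$\rho^z\cdot(\text{total weight sent by }U\text{ within distance }\rho\text{ of }y)\ge\lambda.$$
Given a parameter $\theta\ge1/m$, call $U$ *$\lambda$-affordable* if
$$\sum_{y\in Y_i}g_i(y)\,\rho_{U,\lambda}(y)^z\le\theta\lambda\qquad\text{for all }i\in U.\tag{3}$$

The left side can be read as machine $i$'s share of the cost when a center has price $\lambda$. Adding machines can only lower a share, so the Byzantines cannot raise the share of an honest machine. For the same reason, there is a largest affordable set $U_\lambda$. It is found by starting from $[m]$ and repeatedly deleting a machine that violates (3).

Let $d_{\min}$ and $d_{\max}$ be the extreme distances between distinct received locations, and let $G$ be the total received weight. If there is only one location, the FC returns it. Otherwise, let $\Lambda$ contain the powers of two from the largest one at most $(d_{\min}/3)^z$ to the smallest one at least $Gd_{\max}^z$.

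Finally, set $T=pk+\log_2(2m/\delta)$ and $\theta=cT/r$, for a sufficiently large constant $c=c(\alpha)$.

**Algorithm 2** Clustering by cost sharing

1. Each honest machine computes a constant-factor solution with $k+\lceil6T\rceil$ centers for its data, for example by [21].
2. It adds its $\lceil T\rceil$ farthest points as centers. It sends the resulting set $Y_i$, with cluster sizes as weights $g_i$.
3. The FC finds for each $i$ the least $\lambda_i\in\Lambda$ with $i\in U_{\lambda_i}$. It ignores machines with no such value.
4. For $y\in Y_i$, it sets $\rho_i(y)=\rho_{U_{\lambda_i},\lambda_i}(y)$.
5. It scans the pairs $(i,y)$ by increasing $\rho_i(y)$. It adds $y$ to $\hat C$ unless $\hat C$ already has a center within distance $2\rho_i(y)$.
6. **Return** $\hat C$.

**Lemma III.5.** *For arbitrary messages, $|\hat C|\le4m\theta$. If $\mathcal R$ is $\lambda$-affordable for all $\lambda>\lambda_0$, where $\lambda_0\ge0$, then $\mathrm{cost}(Y_i,g_i,\hat C)\le8\theta\lambda_0$ for all $i\in\mathcal R$.*

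**Theorem III.6.** *Fix $P$, and then draw $A$ with independent Bernoulli$(r/m)$ entries, where $r\ge c_\alpha\ln n$ for a sufficiently large constant $c_\alpha$. With probability at least $1-\delta-1/n$, for every $\alpha$-covering honest set and every behavior of the Byzantines, Algorithm 2 satisfies*
$$|\hat C|=O\Big(k+\frac mr\log\frac{2m}\delta\Big),\qquad \mathrm{cost}(P,\hat C)=O(\mathrm{OPT}).$$
*Each honest machine sends $O(k+\log(2m/\delta))$ weighted points. The honest machines and the FC run in time polynomial in the length of their inputs.*

## IV. Construction of Data Assignment Matrix

The Bernoulli matrices used in [1], [2] have the expansion that we need.

**Theorem IV.1.** *For every $\alpha\in(0,1]$ there is $c_\alpha$ with the following property. If $c_\alpha\ln n\le r\le m\le n$, then a matrix with independent Bernoulli$(r/m)$ entries has Property III.1 with probability at least $1-1/n$.*

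Now consider the random model with a constant $p_t<1$. Let $L=\lfloor1/(1-p_t)\rfloor$ and choose $\alpha$ strictly between $1/(L+1)$ and $1-p_t$. Then $\lfloor1/\alpha\rfloor=L$. Every column has weight at least $r/2$. By Hoeffding's inequality and a union bound, the honest set fails to be $\alpha$-covering with probability at most $ne^{-(1-p_t-\alpha)^2r}$. This gives the following.

**Corollary IV.2.** *In the random model with any constant $p_t<1$, use a Bernoulli matrix with $c(p_t)\ln n\le r\le m$, for a sufficiently large constant $c(p_t)$. With probability at least $1-\delta-2/n$, Algorithm 1 returns at most*
$$\Big\lfloor\frac1{1-p_t}\Big\rfloor k+O(m/r)$$
*centers, of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

## V. Lower Bounds

The bounds below hold on the real line, with unlimited communication, rounds and computation. Call an algorithm *$k'$-valid* if it returns at most $k'$ centers and achieves some finite approximation factor with probability at least $1-\delta$, for every dataset and adversary. We assume $\delta\le1/4$ and $n\ge k$.

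**Theorem V.1.** *Let the assignment be fixed, or random and independent of the data. Every $k'$-valid algorithm satisfies the following.*

1. *In the random model, $k'\ge(1-\delta)\lfloor1/(1-p_t)\rfloor k$.*
2. *In the covering model, suppose that $\alpha<1/2$ and $k\ge2$. Suppose also that the load is at most $\ell$ and all column weights lie in $[r/2,2r]$, where $r\ge c'_\alpha\ln n$ for a sufficiently large constant $c'_\alpha$. Then $k'=\Omega(n/\ell)$.*

A balanced assignment has $\ell=O(nr/m)$, so part 2 gives $\Omega(m/r)$. Thus, in the covering model with $\alpha<1/2$ and $k\ge2$, the optimal number of centers over such assignments is $\Theta(k+m/r)$.

**Theorem V.2.** *Consider the random model with $p_t\ge1/2$ and $k\ge2$. Fix a matrix with load at most $\ell$ and column weights between $1$ and $r$. Every $k'$-valid algorithm satisfies the following.*

1. *$k'\ge(1-\delta)\lfloor n/(r\ell)\rfloor$.*
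2. *For fractional repetition with $m/r$ groups, each holding at least $k-1$ points, $k'\ge(1-\delta)(k-1)m/r$.*
3. *If an integer $q\ge2$ satisfies $\ell\le n/(rq^2)$ and $n\ge2kq^{rq}$, then $k'\ge(1-\delta)(k-1)q$.*

By part 3, a fixed matrix of small load and redundancy $o(\log(n/k))$ forces an unbounded coefficient of $k$. Theorem III.4 shows that a fixed matrix with redundancy $O(\log n)$ attains the optimal coefficient.

## VI. Conclusion

We showed that redundant assignment permits near-optimal clustering cost against a Byzantine majority, with no trusted data at the FC. Provided that each point keeps a constant fraction of honest holders, the number of centers needed grows as the sum of $k$ and $m/r$.

Two gaps remain. Our polynomial-time algorithm attains neither the factor $1+\varepsilon$ nor the optimal coefficient of $k$. Also, in the random model, the additive term is determined only between $\Omega(m/r^2)$ and $O(m/r)$. These bounds differ by a logarithmic factor when $r=\Theta(\log n)$.

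## VII. Appendix

We use two Chernoff bounds. If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\le\mu$, then for $0<\xi\le1$,
$$\Pr[|Z-\mathbb EZ|\ge\xi\mu]\le2e^{-\xi^2\mu/3},\qquad \Pr[Z\ge6\mu]\le2^{-6\mu}.\tag{4}$$

### A. Missing Proofs from Section III-B

*Proof of Lemma III.2.* **Part 1.** We first recall the sensitivity bound [16], in the form
$$\sum_{x\in H}\sup_C\frac{f(x,C)}{\mathrm{cost}(H,C)}\le3(k+2)\tag{5}$$
for every finite multiset $H$. To see it, let $B$ be optimal for $H$, and let $H_x$ be the cluster of $x$ under $B$. For $y\in H_x$,
$$f(x,C)\le3\big(f(x,B)+f(y,B)+f(y,C)\big).$$
Averaging over $y\in H_x$ and using $\mathrm{cost}(H,C)\ge\mathrm{cost}(H,B)$ gives
$$\frac{f(x,C)}{\mathrm{cost}(H,C)}\le3\Big(\frac{f(x,B)}{\mathrm{cost}(H,B)}+\frac{\mathrm{cost}(H_x,B)}{|H_x|\,\mathrm{cost}(H,B)}+\frac1{|H_x|}\Big).$$
Summing over $x$ gives (5).

Next we subsample, in the manner of [17]. Fix $w>1$ and keep each index of $S_i$ independently with probability $1/(2w)$. Suppose that $w_i(a)<w$, as witnessed by $C$, and condition on keeping $a$.

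The sum of $\min\{1,f(x_{a'},C)/f(x_a,C)\}$ over the other kept indices has mean at most $1/2$. It is therefore less than $1$ with probability at least $1/2$. In that case no term is capped, and $x_a$ accounts for at least half the cost of the subsample under $C$.

Taking expectations in (5) shows that at most $24(k+2)w$ indices have $w_i(a)<w$. The $j$-th smallest value of $w_i$ is thus at least $j/(24(k+2))$, and
$$\mathbb E|M_i|\le\sum_{a\in S_i}\frac{2K}{w_i(a)}\le48K(k+2)(1+\ln n).$$
By (4) and $m\le n$, all the sets (1) have at most six times this size, except with probability $\delta/2$.

**Part 2.** Let $\pi^+_a$ be $\min\{1,f(x_a,C)/\tau\}$ rounded up to a multiple of $1/n$, and let $\pi^-_a=(\pi^+_a-1/n)_+$.

For a single center $c$, the vector $\pi^+$ is determined by the $n^2$ comparisons
$$\|x_a-c\|^2\le(j\tau/n)^{2/z},\qquad a\in[n],\ 0\le j<n.$$
These are homogeneous linear inequalities in $(1,c,\|c\|^2,\tau^{2/z})\in\mathbb R^{d+3}$. By the Sauer–Shelah lemma, they have at most $(n^2+1)^{d+3}$ outcomes. For $k$ centers, $\pi^+$ is a coordinatewise minimum of $k$ such vectors, so it takes at most $e^D$ values.

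Both counts in part 2 lie between $|\{a:u_a<\pi_a^-\}|$ and $|\{a:u_a\le\pi_a^+\}|$. The means of these two variables are within $1$ of $W_C(\tau)$. By (4), each is within $(\eta/2)\max\{\text{mean},K\}$ of its mean, for all values of $\pi^+$, except with probability
$$4e^De^{-\eta^2K/12}\le\delta/2.$$
Since $\eta K\ge4$, part 2 follows.

**Part 3.** Fix $C$. We may assume that some loss $f(x_a,C)$ is positive. If more than $2K$ losses are positive, choose $\tau$ with $W_C(\tau)=2K$, which is possible by continuity. By part 2, at least $K$ true pairs then have score at least $\tau$. Otherwise, let $\tau$ be the least positive loss.

In both cases $W_C(\tau)\le2K$, and every $(a,x_a)\in\mathrm{top}_C(P)$ has $f(x_a,C)/u_a\ge\tau$. For any holder $i$ of such a pair,
$$u_aw_i(a)\le\sum_{a'\in S_i}\min\Big\{u_a,\frac{u_af(x_{a'},C)}{f(x_a,C)}\Big\}\le W_C(\tau)\le2K.$$
Hence every honest holder sends it. □

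*Proof of Lemma III.3.* **The family is small.** Count the incidences between indices and an $\alpha$-covering set $R$. Property III.1(1) gives
$$\alpha(1-\gamma/4)rn\le|R|(1+\gamma/4)pn.$$
Hence $|R|\ge(\alpha-\gamma/2)m\ge\beta m$. In particular, a plausible set is close to itself.

If $L+1$ plausible sets had no close pair, their union would have more than
$$(L+1)(\alpha-\gamma/2)m-\binom{L+1}2\beta m=(L+1)(\alpha-\gamma)m=m$$
members. So the family has at most $L$ sets.

**Close sets give consistent words.** Fix a plausible $Q$ and a plausible $R$ close to it. Let $B_R$ be the set of indices with no holder in $R\cap Q$. By Property III.1(2), $|B_R|\le s_0$.

The pairs in $\mathrm{top}_C(M_R)$ have distinct indices, because each is sent by all of its holders in $R$. Those with index outside $B_R$ also belong to $M_Q$. Since $|M_Q\cap V_C|\le K'$,
$$|\mathrm{top}_C(M_R)\cap V_C|\le K'+s_0<K.\tag{6}$$
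The set $V_C$ is upward closed in the ranking, so (6) implies $M_R\cap V_C\subseteq\mathrm{top}_C(M_R)$. Every pair of $M_R\cap V$ is therefore sent by all of its holders in $R$. In particular, $y^R$ is well defined.

For a machine $i$ and $a\in S_i$, let $y_i(a)=x$ if $(a,x)\in M_i\cap V$, and $y_i(a)=\bot$ otherwise. This word does not depend on $R$. We have shown that
$$y_i=y^R|_{S_i}\qquad\text{for all }i\in R.\tag{7}$$
Applying (7) to both $R$ and $Q$ shows that $y^R$ and $y^Q$ agree outside $B_R$.

**The union of all deviations is small.** Build $\Delta$ by adding the deviations of one set $R$ at a time. Call machine $i$ *settled* once the current $\Delta$ contains every entry $(a,y_i(a))$ with $y_i(a)\ne y^Q(a)$. A settled machine stays settled.

Suppose that $R$ contributes $w$ new entries. They have distinct indices, and $w\le s_0$. By (7), each holder in $R$ of one of these indices was unsettled before this step and is settled after it.

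Choose a set $I$ of $\min\{w,s_1\}\ge ws_1/s_0$ of these indices. Restricting to $R$ cannot increase the number of repeated holders. Property III.1(3) therefore gives
$$\Big|\bigcup_{a\in I}(N(a)\cap R)\Big|\ge\sum_{a\in I}|N(a)\cap R|-\frac{\alpha r|I|}4\ge\frac{\alpha r|I|}4.$$
Thus the step settles at least $\alpha rws_1/(4s_0)$ new machines. There are only $m$ machines, so
$$|\Delta|\le\frac{4ms_0}{\alpha rs_1}\le\frac{320}{\alpha^2\beta p}=\frac b2.$$
It follows that $|F|\le2|\Delta|\le b$.

**One decoding is correct.** Honest machines send only true pairs. By Lemma III.2(3), $\mathrm{top}_C(M_{\mathcal R})=\mathrm{top}_C(P)$ for every $C$, and $\mathcal R$ is plausible. By maximality, $\mathcal R$ is close to some $Q$ in the family.

For this $Q$, inequality (6) gives $|P\cap V_C|<K$ and $P\cap V_C\subseteq M_{\mathcal R}$. Hence $P\cap V=M_{\mathcal R}\cap V$. All deviations of $y^{\mathcal R}$ from $y^Q$ lie in $\Delta$, which proves (2).

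Finally, if $\tau_C>0$, then $M_Q\cap V_C$ consists of $K'$ pairs with distinct indices. Each of them with index outside $B_{\mathcal R}$ is sent by an honest machine and is therefore true. So $|P\cap V_C|\ge K'-s_0\ge K-b$. □

*Proof of Theorem III.4.* Condition on the event established in the proof of Lemma III.2, which does not depend on the adversary. Parts 1 and 2 follow from the two lemmas.

For part 3, take the decoding that satisfies the last assertions of Lemma III.3, and drop its subscript $j$. Obtain $P'$ from $P$ by removing $(P\cap V)\setminus X$. This removes at most $b\le\eta K$ pairs, all of which lie in $F$. Moreover, $P'\cap V=X$. We claim that
$$|\mathrm{est}(C)-\mathrm{cost}(P',C)|\le4\eta\,\mathrm{est}(C)\qquad\text{for all }C.\tag{8}$$

If $\tau_C=0$, every pair of $P'$ with positive loss lies in $X\cap V_C$, and the estimate is exact.

Now let $\tau=\tau_C>0$. Every pair with loss greater than $\tau$ lies in $V_C$. Hence
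$$\mathrm{est}(C)=\sum_{(a,x)\in P'}(f(x,C)-\tau)_++\tau|X\cap V_C|,$$
$$\mathrm{cost}(P',C)=\sum_{(a,x)\in P'}(f(x,C)-\tau)_++\tau\sum_{(a,x)\in P'}\min\{1,f(x,C)/\tau\}.$$

Let $n_C=|P\cap V_C|$, so that $(1-\eta)K\le n_C\le K$. This number lies between the two counts of Lemma III.2(2). It follows that $W_C(\tau)\le2K$ and $|n_C-W_C(\tau)|\le2\eta K$.

Passing from $P$ to $P'$ lowers each of $n_C$ and $W_C(\tau)$ by an amount between $0$ and $\eta K$. The two displayed quantities therefore differ by at most $3\eta K\tau$. Since $\mathrm{est}(C)\ge(1-2\eta)K\tau$, this proves (8).

By (8), if the infimum in Step 5 is zero, it is attained at an optimal solution for $P'$. So the required $C_j$ exists, and
$$\mathrm{cost}(P',C_j)\le\frac{(1+4\eta)(1+\eta)}{1-4\eta}\,\mathrm{cost}(P',C^*)\le(1+\varepsilon)\mathrm{OPT}.$$
The removed points occur in $F_j$ and contribute no cost. □

### B. Missing Proofs from Section III-C

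*Proof of Lemma III.5.* Give each scanned pair $(j,x)$ the charge $g_j(x)\rho_j(x)^z/\lambda_j$. By (3), the total charge is at most $m\theta$.

Around each selected pair $(i,y)$, draw the closed ball of radius $\rho=\rho_i(y)$. These balls are disjoint, by the order and rule of selection. Consider a point $x\in Y_j$ in this ball, with $j\in U_{\lambda_i}$. Then $\lambda_j\le\lambda_i$.

We also have $\rho_j(x)\ge\rho/2$. Otherwise $(j,x)$ was scanned earlier and had a center within distance $2\rho_j(x)<\rho$. That center would have prevented the selection of $y$.

Such points have total weight at least $\lambda_i/\rho^z$, by the definition of $\rho$. Each ball therefore contains charge at least $2^{-z}\ge1/4$. Hence $|\hat C|\le4m\theta$.

For the second claim, note that when $\lambda\ge Gd_{\max}^z$, the value $\rho_{U,\lambda}(y)^z$ at a received point equals $\lambda$ divided by the total weight of $U$. Affordability does not depend on $\lambda$ in this range. Thus, for each honest $i$, the value $\lambda_i$ exists and is either $\min\Lambda$ or at most $2\lambda_0$.

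Every $y\in Y_i$ has a center within distance $2\rho_i(y)$. If $\lambda_i\le2\lambda_0$, then (3) bounds the cost by $2^z\theta\lambda_i\le8\theta\lambda_0$. If $\lambda_i=\min\Lambda$, then $\rho_i(y)\le d_{\min}/3$, because $g_i(y)\ge1$. In that case $y$ itself is a center, and the cost is zero. □

*Proof of Theorem III.6.* The bound on $|\hat C|$ follows from Lemma III.5. The size of $\Lambda$ is polynomial in the length of the messages, which gives the running time. It remains to bound the cost.

Put $\nu=p\,\mathrm{OPT}/T$. For every machine $i$, let $Y_i$ now denote the set it would send if honest. Let $e_i(a)=f(x_a,Y_i)$ for $a\in S_i$, and $e_i(a)=0$ otherwise.

**Local errors.** The numbers $\min\{1,f(x_a,C^*)/\nu\}$ sum to at most $T/p$. By (4), their sum over $S_i$ is at most $6T$, except with probability $\delta/(2m)$. Call row $i$ *good* in that case.

A good row has at most $6T$ points with $f(x_a,C^*)>\nu$. Adding them to $C^*$ gives a local solution of cost at most $6T\nu$. Step 1 therefore finds a solution of cost $O(T\nu)$, and after Step 2,
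$$\sum_ae_i(a)\lesssim T\nu,\qquad \max_ae_i(a)\lesssim\nu.\tag{9}$$

**A second concentration bound.** Fix $i$ and put $e(a)=r^{-1}\sum_{j\ne i}e_j(a)$. Let $I_a$ be the set of indices in the cluster of $x_a$ under $C^*$. Let $h(a)$ be the average of $f(x_{a'},C^*)+e(a')$ over $a'\in I_a$. Define
$$v(a)=\min\Big\{1,\ \frac{f(x_a,C^*)+h(a)}\nu+\frac1{|I_a|}\Big\}.$$
These numbers do not depend on row $i$. If the other rows are good, then $\sum_ae(a)\lesssim mT\nu/r=\mathrm{OPT}$, and so
$$\sum_av(a)\lesssim\mathrm{OPT}/\nu+k\lesssim T/p.$$
Conditionally on those rows, (4) gives
$$\sum_{a\in S_i}v(a)\lesssim T\tag{10}$$
except with probability $\delta/(2m)$.

By Theorem IV.1 and a union bound, with probability at least $1-\delta-1/n$, all column weights lie in $[r/2,2r]$, and (9) and (10) hold for all $i$. This event does not depend on the honest set. Assume it from now on. It implies $e(a)\lesssim\nu$.

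**Honest machines can afford their shares.** Let $\mathcal R$ be $\alpha$-covering, let $i\in\mathcal R$, and let $\lambda>r\nu$. Each honest holder of an index $a$ places one unit of weight, on behalf of $a$, at its center nearest to $x_a$.

Index $a$ has at least $\alpha r/2-1\ge\alpha r/4$ honest holders other than $i$. At most $\alpha r/8$ machines $j\ne i$ have $e_j(a)>8e(a)/\alpha$. So at least $\alpha r/8$ honest units for index $a$ lie at points $y'$ with $\|y'-x_a\|^z\lesssim e(a)$.

Let $a\in S_i$, and let $y\in Y_i$ be its center. If honest weight $w$ lies within distance $\rho_0$ of $y$, then $\rho_{\mathcal R,\lambda}(y)^z\le\max\{\rho_0^z,\lambda/w\}$. Using only the units for index $a$, we get
$$\rho_{\mathcal R,\lambda}(y)^z\lesssim e_i(a)+e(a)+\lambda/r\lesssim\lambda/r.$$
At least half of the indices $a'\in I_a$ have $f(x_{a'},C^*)+e(a')\le2h(a)$. Using their units, and the triangle inequality through their common optimal center, we also get
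$$\rho_{\mathcal R,\lambda}(y)^z\lesssim e_i(a)+f(x_a,C^*)+h(a)+\frac\lambda{r|I_a|}.$$
Since $\nu<\lambda/r$, the two bounds together give
$$\rho_{\mathcal R,\lambda}(y)^z\lesssim e_i(a)+\frac\lambda r\,v(a).$$
Sum over $a\in S_i$ and apply (9) and (10). The share of machine $i$ is $O(T\lambda/r)$, which is at most $\theta\lambda$ when $c$ is large enough. Hence $\mathcal R$ is $\lambda$-affordable for all $\lambda>r\nu$.

**The final cost.** Apply Lemma III.5 with $\lambda_0=r\nu$. Each index has at least $\alpha r/2$ honest holders, so
$$\frac{\alpha r}2\,\mathrm{cost}(P,\hat C)\le2\sum_{i\in\mathcal R}\Big(\sum_ae_i(a)+\mathrm{cost}(Y_i,g_i,\hat C)\Big)\lesssim mT\nu=r\,\mathrm{OPT}.\qquad\square$$

### C. Missing Proofs from Section IV

*Proof of Theorem IV.1.* Column weights have mean $r$, and row weights have mean $pn\ge r$. By (4), condition 1 fails with probability at most $4ne^{-\gamma^2r/48}$.

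For condition 2, take a union bound over $U$ and over sets of $s_0$ indices. If $\beta r\ge2\ln n$, the failure probability is at most
$$2^mn^{s_0}e^{-\beta rs_0}\le2^me^{-\beta rs_0/2}\le e^{-m}.$$

For condition 3, fix $I$ of size $w\le s_1$ and reveal its columns in order. The quantity $\sum_{a\in I}|N(a)|-|\bigcup_{a\in I}N(a)|$ counts the entries that fall in a row already used. Stop counting if a column has weight greater than $2r$, since condition 1 then fails.

Each column meets at most $2r(w-1)$ used rows. The count is thus dominated by a binomial variable of mean at most $2rw(w-1)p\le\alpha rw/8$. By (4), it exceeds $\alpha rw/4$ with probability at most $2e^{-\alpha rw/24}$. There are at most $n^w$ choices of $I$.

For large $c_\alpha$, all these probabilities sum to at most $1/n$. □

### D. Missing Proofs from Section V

Every dataset below has at most $k$ distinct locations. Its optimum is zero, so a successful output contains all of its locations.

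In each proof we describe one experiment, in which every machine either stays silent or follows the protocol on some local data. The experiment is a legal execution for several datasets at once. We then bound the expected size of the output from below.

*Proof of Theorem V.1.* **Part 1.** Let $L=\lfloor1/(1-p_t)\rfloor$. Take datasets $P^1,\dots,P^L$ with disjoint sets of $k$ locations each. Independently, each machine receives label $j$ with probability $1-p_t$, for each $j\in[L]$, and is otherwise silent. A machine with label $j$ acts on its part of $P^j$.

For each $j$, this is a legal execution on $P^j$ in the random model, with the machines labeled $j$ as the honest set. Each of the $Lk$ locations is therefore returned with probability at least $1-\delta$.

**Part 2.** Let $\xi=(1/2-\alpha)/2$ and $J=\lfloor\xi n/(16\ell)\rfloor$. Draw indices $a_1,\dots,a_J$ uniformly and independently. In dataset $P^j$, point $a_j$ is at location $a_j$ and all other points are at $0$.

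Call a holder of $a_j$ *shared* if it also holds $a_{j'}$ for some $j'\ne j$. The expected number of shared holders of $a_j$ is at most $2rJ\ell/n\le\xi r/8$. Call $j$ *good* if there are at most $\xi r/2$ of them. By Markov's inequality, this has probability at least $3/4$. Good values of $j$ have distinct indices $a_j$.

Label the machines by independent fair bits. Let $R'_j$ consist of the machines labeled $1$ inside $N(a_j)$ and those labeled $0$ outside it. This is a uniformly random set. By Hoeffding's inequality and a union bound over at most $n^2$ events, some labeling makes every $R'_j$ a $(1/2-\xi)$-covering set. Fix such a labeling.

Machines labeled $0$ act on all-zero data. A machine labeled $1$ that is an unshared holder of $a_j$ acts on $P^j$. The other machines are silent.

Obtain $R_j$ by deleting the shared holders of $a_j$ from $R'_j$. All machines of $R_j$ act honestly on $P^j$. If $j$ is good, each index $a$ loses at most $\xi r/2\le\xi|N(a)|$ holders, so $R_j$ is $\alpha$-covering.

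An adversary for $P^j$ can therefore run this experiment whenever $j$ is good. Hence, with probability at least $3/4-\delta\ge1/2$, the value $j$ is good and location $a_j$ is returned. Summing over $j$ gives $k'\ge J/2$. Together with $k'\ge1$, this proves the claim. □

*Proof of Theorem V.2.* Suppose that there are disjoint sets of machines $U_1,\dots,U_q$ and index sets $I_1,\dots,I_q$ of size $\kappa\le k-1$, such that all holders of $I_j$ lie in $U_j$. We show that $k'\ge(1-\delta)q\kappa$.

In dataset $P^j$, each point $a\in I_j$ is at location $a$, and all other points are at $0$. Independently, each machine receives label $0$ or label $1$, each with probability $1-p_t\le1/2$. Machines labeled $0$ act on all-zero data. Machines labeled $1$ in $U_j$ act on $P^j$. All other machines are silent.

For $P^j$, take as honest the machines labeled $1$ inside $U_j$ and those labeled $0$ outside it. This set has the distribution required by the random model. So each of the $q\kappa$ nonzero locations is returned with probability at least $1-\delta$.

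**Part 1.** Choose indices with disjoint holder sets greedily. Each choice excludes at most $r\ell$ indices. This gives $q=\lfloor n/(r\ell)\rfloor$ with $\kappa=1$.

**Part 2.** Take the $m/r$ groups as the sets $U_j$, with $\kappa=k-1$.

**Part 3.** A uniformly random $q$-tuple of indices has pairwise disjoint holder sets with probability at least $1-\binom q2r\ell/n\ge1/2$. Partition the machines uniformly at random into $U_1,\dots,U_q$. Let $n_j$ count the indices whose holders all lie in $U_j$. Then
$$\mathbb E\prod_{j=1}^qn_j\ge\tfrac12n^qq^{-rq}.$$
Fix a partition that attains this bound. Since every $n_j\le n$, each $n_j$ is at least $nq^{-rq}/2\ge k$. We may therefore take $\kappa=k-1$. □
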